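# Formula Depth and Exact Learning in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the parallel complexity of learning a monotone read-once formula depends on its depth. For every fixed depth $d\ge 2$ we show that, with a polynomial number of processors, $\Theta(\log^{d-1}n)$ parallel steps of membership and equivalence queries are necessary and sufficient. We also determine the dependence on the number of processors and extend the bounds to depths growing with $n$.

**Keywords:** parallel learning, exact learning, read-once formulas, bounded depth, amplification

## 1. Summary of results

Monotone read-once formulas can be learned from membership queries in polynomial time (Angluin et al., 1993). Bshouty (1997) proved that this cannot be done quickly in parallel: polynomially many processors need $\Omega(n/\log n)$ steps, even when they may also ask arbitrary equivalence queries. He obtained the same bound for read-once DNF formulas with negations.

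These two lower bounds use very different formulas. With negations, depth two is already hard. The hard monotone formulas have depth of order $n/\log n$, and the learner is forced to uncover them level by level. This suggests a question. *Is depth what makes monotone read-once formulas sequential, and if so, what does one level of depth cost?* Bshouty's construction charges a constant number of steps per level. We show that each level in fact multiplies the number of steps by $\log n$.

Let $C_d$ be the class of monotone read-once formulas of depth at most $d$ over $n$ variables, with AND and OR gates of unbounded fan-in. We prove that, for fixed $d\ge2$ and $n^{12}\le p\le 2^{n^{1/6}}$, the number of parallel steps needed to learn $C_d$ with $p$ processors is

$$\Theta\left(\frac{\log^{d-1}n}{\log(\log p/\log n)}\right).$$

This is $\Theta(\log^{d-1}n)$ for polynomial $p$ and $\Theta(\log^{d-2}n)$ for $p=2^{n^{1/6}}$. Going from polynomially many to subexponentially many processors therefore pays for exactly one level of depth.

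The upper bound uses only membership queries. It can be implemented in polylogarithmic time on an ordinary PRAM that is given either random bits or a polynomial size table independent of the target. The lower bound holds for randomized learners with unlimited computational power and unrestricted hypotheses.

For growing $d\le(\log n)/60$ the numerator becomes $(\Theta(\log n/d))^{d-1}$. It follows that $C_d$ is efficiently learnable in parallel if and only if $d$ is bounded. We also show that formulas of logarithmic depth need $n^{\Omega(1)}$ steps, even with fan-in two.

The closest earlier work is by Balkanski et al. (2022) on hypermatchings, which are monotone read-once DNF formulas and hence the case $d=2$. With polynomially many queries they prove an upper bound of $O(\log n)$ steps and a lower bound of $\Omega(\log\log n)$. Our lower bound closes this gap. For fixed $d\ge3$ we know of no earlier polylogarithmic upper bound, and of no lower bound beyond the one inherited from $d=2$. Goldman et al. (1993) identify certain classes of read-once formulas nonadaptively, by sampling at a known fixed point of the amplification function. The formulas in $C_d$ have no such common point.

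Several of our ingredients come from earlier work. Exploring a formula through its minterms and maxterms is the method of Angluin et al. (1993). Blanc et al. (2022) find certificates sequentially by fixing influential variables so as to move the critical probability, and Section 4.1 parallelizes that idea. Theorem 1 is a relative of the sensitivity bounds of Boppana (1997) and Rossman (2015) and of the read-once bounds of Chen et al. (2015), in a form valid at every bias and far into the tail. Lower bounds from randomly hidden layers go back to Karp et al. (1988) and are also used by Balkanski et al. Our layers are variants of the coin-distinguishing formulas of O'Donnell & Wimmer (2007) and Amano (2009).

Section 2 fixes the notation. Section 3 bounds the slope of the amplification function, and Section 4 uses this bound to learn $C_d$. Section 5 gives a general lower bound technique. Section 6 applies it and collects the results, and Section 7 lists open problems.

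## 2. Preliminary definitions

Let $V=\{x_1,\dots,x_n\}$. We identify an assignment with the set $Q\subseteq V$ of variables that it sets to 1, and write $Q+x$ and $Q-x$ for $Q\cup\{x\}$ and $Q\setminus\{x\}$. We use $\log$ for base 2 and $\ln$ for base $e$.

A *membership query* $Q$ to the target $f$ returns $f(Q)$. An *equivalence query* names any boolean function $h$. It returns "yes" if $h\equiv f$, and otherwise a set on which $h$ and $f$ differ. In the UPRAM model of Bshouty (1997), a learner with $p$ processors asks at most $p$ queries in each parallel step, and computation is free. The least worst-case number of steps in which a deterministic learner identifies every $f\in C$ is denoted $ME_C(p)$. We call a class of read-once formulas *efficiently learnable in parallel* if a randomized PRAM learns it with probability at least $2/3$, using $\mathrm{poly}(n)$ processors and $\mathrm{poly}(\log n)$ time.

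Let $\Sigma_0=\Pi_0$ be the set of single variables. A $\Pi_k$ formula is an AND of one or more $\Sigma_{k-1}$ formulas on disjoint variables. A $\Sigma_k$ formula is such an OR of $\Pi_{k-1}$ formulas. Since gates with one input are allowed, $\Sigma_{k-1}\cup\Pi_{k-1}\subseteq\Sigma_k\cap\Pi_k$ as classes of functions. The class $C_d$ consists of $\Sigma_d$, $\Pi_d$ and the two constants. Fixing variables in a $\Pi_k$ formula gives a constant or a $\Pi_k$ formula.

The *dual* of $f$ is $f^*(Q)=1-f(V\setminus Q)$. It is obtained by exchanging AND and OR. We write $f|_W(Q)=f(Q\cap W)$. A membership query to a dual or to a restriction of $f$ costs one membership query to $f$.

A *minterm* of $f$ is a minimal set $S$ with $f(S)=1$, and a *maxterm* of $f$ is a minterm of $f^*$. A set $Q$ *justifies* $x$ if $f(Q+x)=1$ and $f(Q-x)=0$. Two variables of a formula are *joined* if their lowest common ancestor is an AND gate.

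A minterm of an OR is a minterm of one of its inputs. A minterm of an AND is a union of minterms, one for each input. Induction then gives two standard facts about nonconstant monotone read-once formulas (see Karchmer et al., 1993; Angluin et al., 1993).

**(F1)** A minterm and a maxterm have exactly one variable in common.

**(F2)** A set of variables of the formula is contained in a minterm if and only if its elements are pairwise joined.

In particular, the function is determined by its set of variables and its graph of joined pairs. So there are at most $2^{n^2}$ such functions.

**Lemma 1.** *Let $f$ be a nonconstant monotone read-once formula and $X$ a set of its variables. For $x\in X$ let $T_x$ be a maxterm containing $x$, and put $Y=\bigcup_{x\in X}(T_x-x)$. A minterm is disjoint from $Y$ if and only if it contains $X$. Hence $f(V\setminus Y)=1$ if and only if the elements of $X$ are pairwise joined.*

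**Proof:** By (F1), a minterm avoids $T_x-x$ exactly when it contains $x$. The second statement follows from (F2). □

Thus, given $T_x$ and $T_y$, one membership query decides whether $x$ and $y$ are joined.

**Lemma 2.** *Let $f=f_1\vee\dots\vee f_s\in\Sigma_k$ with $f_i\in\Pi_{k-1}$. Suppose $f(W)=1$ and $f(W-x)=0$, and let $f_i$ be the input containing $x$. Then $f|_W=f_i|_W\in\Pi_{k-1}$, and every minterm of $f|_W$ is a minterm of $f$ containing $x$.*

**Proof:** For $j\ne i$ we have $f_j(W)=f_j(W-x)=0$, so $f_j|_W\equiv0$. The minterms of $f|_W$ are the minterms of $f$ inside $W$, and none of them is inside $W-x$. □

## 3. Upper bound for the slope of the amplification function

A random set has *bias* $q$ if it contains each variable independently with probability $q$. For real $u$, let $\mu_u$ be the distribution with bias $q=e^u/(1+e^u)$. Primes in this section denote derivatives with respect to $u$, so $q'=q(1-q)$. For a nonconstant monotone function $f$ define

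$$A(u)=\Pr_{R\sim\mu_u}[f(R)=1],\qquad a=-\ln A,\qquad b=-\ln(1-A).$$

The next theorem says that a $\Pi_k$ formula that is almost surely 1 remains likely to be 1 when the bias is lowered a little.

**Theorem 1.** *Let $k\ge2$ and let $f\in\Pi_k$ have $N$ variables. For every real $B\ge1$ and every $u$,*

$$b'\le B^{k-2}N^{1/B}(B+b).$$

**Proof:** Put $\rho=A'/(ab)$, and $\theta(t)=t/(1-e^{-t})$ for $t>0$. The function $\theta$ is increasing and tends to 1 as $t\to0$, while $\theta(t)-t=t/(e^t-1)$ is decreasing. Hence $1\le\theta(t)\le1+t$, and $\theta(t+\ell)\le\theta(t)+\ell$ for $\ell\ge0$. Notice that $\theta(b)=b/A$.

Write $f=\bigwedge_i f_i$, and mark the quantities belonging to $f_i$ with the index $i$. Since $A=\prod_iA_i$, the numbers $w_i=a_i/a$ are positive and sum to 1. Let $\ell_i=\ln(1/w_i)$. Bernoulli's inequality gives $A_i=A^{w_i}\le1-w_i(1-A)$, that is, $b_i\le b+\ell_i$. Also $A_i'/A_i=\rho_ia_i\theta(b_i)$. Therefore

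$$\rho\,\theta(b)=\frac{A'}{Aa}=\sum_iw_i\rho_i\theta(b_i)\le\sum_iw_i\rho_i\big(\theta(b)+\ell_i\big).\tag{1}$$

Since $1+\ell_i\le Be^{\ell_i/B}=Bw_i^{-1/B}$, Hölder's inequality gives

$$\sum_iw_i(1+\ell_i)N_i^{1/B}\le B\sum_iw_i^{1-1/B}N_i^{1/B}\le BN^{1/B}.\tag{2}$$

We claim that for $j\ge1$, every formula in $\Pi_j\cup\Sigma_j$ with $N$ variables satisfies

$$\rho\le B^{j-1}N^{1/B}.\tag{3}$$

Passing to the dual replaces $A(u)$ by $1-A(-u)$ and $\rho(u)$ by $\rho(-u)$, so it is enough to treat $\Pi_j$. For $j=1$ we have $A=q^N$, and so $\rho\le A'/(Aa)=(1-q)/\ln(1/q)\le1$. For $j\ge2$, dividing (1) by $\theta(b)\ge1$ gives $\rho\le\sum_iw_i\rho_i(1+\ell_i)$. The induction hypothesis and (2) now give (3).

Finally, $Aa=A\ln(1/A)\le1-A$. Using (1), then (3) for the inputs $f_i$, and then (2), we get

$$b'=\frac{A'}{1-A}\le\frac{A'}{Aa}\le B^{k-2}\sum_iw_iN_i^{1/B}(b+1+\ell_i)\le B^{k-2}N^{1/B}(b+B).\qquad\square$$

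## 4. Upper bounds for parallel learning from membership queries

This section proves the following upper bound.

**Theorem 2.** *There is an absolute constant $c$ such that, for $2\le d\le n$ and $n^{12}\le p\le2^n$,*

$$ME_{C_d}(p)\le\frac{\big(c\,(1+(\log n)/d)\big)^{d-1}}{\log(\log p/\log n)}.$$

*Only membership queries are used. For fixed $d$, the class $C_d$ is efficiently learnable in parallel, with error probability at most $2^{-n}$.*

The hypotheses imply $n\ge64$. We use the parameters

$$K=\frac{\log p}{\log n}\ge12,\qquad \varepsilon=p^{-1/2},\qquad M=\lceil4n^2/\varepsilon\rceil,\qquad B=1+\frac{\ln n}{d},$$

$$\Lambda=e^dB^{d-2},\qquad \Delta=\frac{\ln K}{2\Lambda},\qquad r=\left\lceil\frac{2\ln(4n)}{\Delta}\right\rceil,\qquad u_t=\ln(4n)-t\Delta.$$

Since $n^{1/B}\le e^d$, Theorem 1 shows that every $\Pi_d$ formula over $V$ satisfies

$$\frac{d}{du}\ln(B+b)\le\Lambda.\tag{4}$$

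The *influence* of $x$ on $g$ at $u$ is the probability that $R\sim\mu_u$ justifies $x$ for $g$. Let $\mathcal R_0,\dots,\mathcal R_{r-1}$ be lists of $M$ subsets of $V$ each. We call them *good* if, for every $t$, every monotone read-once $g$ over $V$, and every $x$ with influence at least $\varepsilon$ on $g$ at $u_t$, some member of $\mathcal R_t$ justifies $x$ for $g$.

**Claim 1.** *If the members of each $\mathcal R_t$ are drawn independently from $\mu_{u_t}$, the lists are good with probability at least $1-2^{-n}$. This remains true if each bias is rounded by at most $\varepsilon/(2n)$.*

**Proof:** Fix a triple $(t,g,x)$ as in the definition. Even after rounding, each member of $\mathcal R_t$ justifies $x$ with probability at least $\varepsilon/2$. So all members fail with probability at most $e^{-2n^2}$. From $\Lambda\le e^dB^d\le ne^n$ we get $nr\le e^{2n}$. There are therefore at most $2^{n^2}e^{2n}$ triples, and the union bound applies. □

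We fix good lists once and for all. The rest of the algorithm is deterministic.

### 4.1. Finding a certificate

The procedure below receives an oracle for $g\in\Pi_d$ and a set $U$ containing all variables of $g$. It lowers the bias gradually from almost 1 to almost 0. Whenever it sees that a variable matters, it fixes that variable to 1.

**Sweep**$(g,U)$.

1. $P\leftarrow\emptyset$.
2. For $t=0,\dots,r-1$ do the following. In one parallel step test, for all $R\in\mathcal R_t$ and $x\in U\setminus P$, whether $P\cup R$ justifies $x$ for $g$. For each $x$ that is justified, store one justifying set $Q_x$. Then add all these $x$ to $P$.
3. Return $P$ and the sets $Q_x$, $x\in P$.

**Lemma 3.** *Sweep uses $r$ steps of at most $2M|U|$ queries. The returned set $P$ consists of variables of $g$ and satisfies $g(P)=1$.*

**Proof:** Only $g(P)=1$ needs proof. Let $P_t$ be the value of $P$ after $t$ iterations, and let $g_t(R)=g(P_t\cup R)$. We show by induction that

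$$\Pr_{R\sim\mu_{u_t}}[g_t(R)=1]\ge\tfrac12.\tag{5}$$

Under $\mu_{u_0}$ we have $R=V$ with probability at least $3/4$, so (5) holds for $t=0$.

Assume (5) for some $t<r$, and let $J=P_{t+1}\setminus P_t$. Because the lists are good, every variable outside $J$ has influence less than $\varepsilon$ on $g_t$ at $u_t$. Draw $R\sim\mu_{u_t}$, and obtain $\tilde R$ by resampling the variables outside $J$ one at a time. Every intermediate set has distribution $\mu_{u_t}$, so

$$\Pr[g_t(R)\ne g_t(\tilde R)]\le n\varepsilon.$$

The event $g_t(\tilde R\cup J)=0$ is independent of $R$, and by monotonicity it implies $g_t(\tilde R)=0$. By (5), its probability is therefore at most $2n\varepsilon$. In other words, $g_{t+1}$ is 0 with probability at most $2n\varepsilon$ under $\mu_{u_t}$.

If $g_{t+1}$ is constant, it is 1 and we are done. Otherwise $g_{t+1}\in\Pi_d$, and its function $b$ satisfies

$$b(u_t)\ge\tfrac12\ln p-\ln(2n)\ge\tfrac13K\ln n\ge\sqrt K\ln n.$$

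By (4) and $e^{\Lambda\Delta}=\sqrt K$,

$$B+b(u_{t+1})\ge\frac{B+b(u_t)}{\sqrt K}\ge\ln n\ge B+\ln2.$$

Thus $b(u_{t+1})\ge\ln2$, which is (5) for $t+1$.

Since $u_r\le-\ln(4n)$, under $\mu_{u_r}$ we have $R=\emptyset$ with probability at least $3/4$. So (5) forces $g(P_r)=g_r(\emptyset)=1$. □

### 4.2. Finding a minterm

The set found by Sweep can be far from minimal. To obtain a minterm we use maxterms to switch off all but one input of every OR gate below the root. This lowers the depth. The maxterms are themselves found recursively in formulas of smaller depth. A second sweep allows these recursive calls to work on disjoint sets, which keeps the number of processors independent of $d$.

The input is an oracle for $g\in\Pi_k$, where $1\le k\le d$, and a set $U$ containing all variables of $g$.

**Minterm**$(g,U,k)$.

1. If $k=1$, return $\{x\in U\mid g(U-x)=0\}$.
2. Run Sweep$(g,U)$ to get $P$ and the sets $Q_x$.
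3. For all $x\in P$ in parallel, put $Z_x=(U\setminus Q_x)+x$ and let $P_x$ be the set returned by Sweep$(g^*|_{Z_x},Z_x)$.
4. Choose a maximal $X\subseteq P$ such that the sets $P_x$, $x\in X$, are pairwise disjoint.
5. For all $x\in X$ in parallel, $T_x\leftarrow$ Minterm$(g^*|_{P_x},P_x,k-1)$.
6. In one step find the joined pairs of $X$, using Lemma 1. Choose a maximal pairwise joined $X'\subseteq X$.
7. Put $W=U\setminus\bigcup_{x\in X'}(T_x-x)$ and return Minterm$(g|_W,W,k-1)$.

**Lemma 4.** *Minterm returns a minterm of $g$. It uses at most $2^k(r+1)$ steps of at most $2M|U|^2$ queries.*

**Proof:** We use induction on $k$. The case $k=1$ is clear. Let $k\ge2$ and write $g=\bigwedge_ig_i$ with $g_i\in\Sigma_{k-1}$. Call the variable sets of the $g_i$ *blocks*.

Let $x\in P$. Since $Q_x$ justifies $x$, we have $g^*(Z_x)=1$ and $g^*(Z_x-x)=0$. Apply Lemma 2 to $g^*=\bigvee_ig_i^*$. It shows that $g^*|_{Z_x}$ is in $\Pi_{k-1}$ and has all its variables in the block of $x$. So the call in line 3 is legal. By Lemma 3, $P_x$ lies in the block of $x$ and $g^*(P_x)=1$.

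Since $P_x\subseteq Z_x$, we also have $g^*(P_x-x)=0$. By Lemma 2 again, the call in line 5 is legal, and by induction $T_x$ is a maxterm of $g$ containing $x$.

Because $g(P)=1$, the set $P$ meets every block. Sets $P_x$ from different blocks are disjoint, so by maximality $X$ meets every block. Variables from different blocks are joined, so by maximality $X'$ meets every block.

By Lemma 1, $g(W)=1$ and every minterm inside $W$ contains $X'$. For each $i$, take $x\in X'$ in the block of $g_i$. Then $g(W-x)=0$, so $g_i(W)=1$ and $g_i(W-x)=0$. Lemma 2 gives $g_i|_W\in\Pi_{k-2}$. An AND of $\Pi_{k-2}$ formulas on disjoint variables is in $\Pi_{k-1}$. Hence the call in line 7 is legal, and it returns a minterm of $g|_W$, which is a minterm of $g$.

The number $t_k$ of steps satisfies $t_1=1$ and $t_k\le2t_{k-1}+2r+1$, so $t_k\le2^k(r+1)$. Lines 2, 3, 6 and 7 ask at most $2M|U|^2$ queries per step. Line 5 asks at most $\sum_{x\in X}2M|P_x|^2\le2M|U|^2$, by disjointness. □

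### 4.3. Learning the formula

**Proof of Theorem 2:** Suppose that $f\in C_d$ is nonconstant and that we know a set $Q$ justifying $x$. Put $W=Q+x$. Then $f|_W\in\Pi_d$. This is immediate if $f\in\Pi_d$, and it follows from Lemma 2 if $f\in\Sigma_d$. So Minterm$(f|_W,W,d)$ returns a minterm $S_x$ of $f$, and $S_x$ contains $x$ because $f(W-x)=0$. The same argument for $f^*$ and $(V\setminus Q)+x$ gives a maxterm $T_x$ containing $x$. In turn, $S_x$ justifies every element of $S_x$, and $V\setminus T_x$ justifies every element of $T_x$.

The learning algorithm is as follows.

**Learn**.

1. Query the sets $\{x_1,\dots,x_i\}$ for $i=0,\dots,n$. If all answers agree, output that constant. Otherwise one of these sets justifies a variable.
2. Repeat $d+1$ times: for all $x$ with a known justifying set, compute $S_x$ and $T_x$ in parallel, and record justifying sets for all their elements.
3. Using Lemma 1, find all joined pairs of justified variables in one step. Output the formula with this graph.

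View $f$ as a $\Sigma_d$ or $\Pi_d$ formula. We claim that after $i$ repetitions of line 2, the subtree of every node at distance $i$ from the root contains a justified variable. Line 1 gives this for $i=0$. Suppose that a justified variable $x$ lies below a gate $v$. If $v$ is an AND gate, $S_x$ meets every input of $v$. If $v$ is an OR gate, $T_x$ does. This proves the claim. After $d$ repetitions all variables of $f$ are justified, and the last repetition supplies $T_x$ for each of them.

Line 3 therefore finds the whole graph of $f$, and the formula is recovered from it recursively. A single vertex is a variable. A disconnected graph gives the OR of its components. Any other graph gives the AND of the subgraphs on the components of its complement. This recursion has depth at most $d$.

Each step asks at most $2n\cdot2Mn^2\le20n^5\sqrt p\le p$ queries. Since $\ln K\le\ln n\le dB$, we have $r+1=O(de^dB^{d-1}/\ln K)$. The number of steps is at most

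$$2+(d+1)2^d(r+1)=O\left(\frac{d^2(2e)^dB^{d-1}}{\ln K}\right),$$

which has the required form.

Finally, let $d$ be fixed and $p=n^{12}$. By Claim 1 the lists can be sampled with biases rounded to $O(\log n)$ bits. Apart from elementary set operations, the algorithm computes only connected components and, in lines 4 and 6 of Minterm, maximal independent sets of explicitly given graphs. Both problems are in NC, the second by Karp & Wigderson (1985). So the algorithm runs on a PRAM in polylogarithmic time with polynomially many processors. It is correct for all targets whenever the lists are good. □

## 5. Lower bounds for parallel learning from membership and equivalence queries

We now show that a disjunction of functions with well separated thresholds can be learned only one function at a time. A dense query is already satisfied by the first function that is still unknown. A sparse query satisfies none of the later ones.

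Write $\Pr_q$ for probability at bias $q$. A *$\delta$-ladder of length $L$* is a sequence $F_1,\dots,F_L$ of nonconstant monotone functions, where $F_j$ depends on exactly $N_j\ge\log(1/\delta)$ variables, together with biases $q_0<q_1<\dots<q_L$ such that

$$\Pr_{q_{j-1}}[F_j=1]\le\delta\qquad\text{and}\qquad\Pr_{q_j}[F_j=0]\le\delta$$

for every $j$. Its *size* is $\sum_jN_j$.

**Theorem 3.** *Let $p\ge n$, and let $F_1,\dots,F_L$ be a $p^{-5}$-ladder of size at most $n/2$. Suppose that $C$ contains $F_1\vee\dots\vee F_L$ for every placement of the $F_j$ on disjoint variables of $V$. Then*

$$ME_C(p)\ge L.$$

*Moreover, for every randomized learner with $p$ processors and fewer than $L$ steps, there are a target and a rule for choosing counterexamples against which it succeeds with probability at most $1/p$.*

**Proof:** Let $\delta=p^{-5}$. The adversary orders $V$ uniformly at random and cuts off consecutive segments $\sigma_1,\dots,\sigma_L$ of lengths $2N_1,\dots,2N_L$. Let $V_j$ be the set of variables in $\sigma_j$. The function $F_j$ is placed on the first half of $\sigma_j$. Put $f_j=F_1\vee\dots\vee F_j$. The target is $f=f_L$.

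On subsets of $V_j$ the target agrees with $F_j$. The adversary answers an equivalence query $h$ in step $j$ with the first subset of $V_j$ on which $h$ and $F_j$ differ, in a fixed order of all subsets of $V$. If there is no such subset, it gives any valid answer.

By averaging, it suffices to bound the success probability of a deterministic learner against this random target. We may assume that the learner takes exactly $L-1$ steps, and we regard its output as an equivalence query in step $L$.

Define an *ideal run* of the learner. In step $j$, membership queries are answered according to $f_j$. Equivalence queries are answered with the subset of $V_j$ described above, or with $\emptyset$ if there is none. (The learner's behavior on inconsistent answers is fixed arbitrarily.) By induction, the queries in step $j$ of the ideal run are determined by $\sigma_1,\dots,\sigma_{j-1}$.

Call a query in step $j$ of the ideal run *bad* if it is a membership query $Q$ with $f(Q)\ne f_j(Q)$, or an equivalence query that agrees with $F_j$ on all subsets of $V_j$. If no query is bad, the ideal run is the real run and the output is wrong.

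Condition on $\sigma_1,\dots,\sigma_{j-1}$. The queries of step $j$ are now fixed, and the set $U$ of remaining variables is still in uniformly random order.

*Case I. A membership query $Q$.* Let $q=|Q\cap U|/|U|$. Read along the random order of $U$, the query is a uniformly random vector of weight $q|U|$. This is a vector of bias $q$ conditioned on having its most likely weight, and that weight has probability at least $1/(n+1)$. So the probability of any event is at most $n+1$ times its probability at bias $q$.

A bad query must have $F_j(Q)=0$, and also $F_i(Q)=1$ for some $i>j$. If $q\ge q_j$, the first event has probability at most $(n+1)\delta$, by monotonicity. If $q<q_j$, then $q<q_{i-1}$ for all $i>j$, and the second event has probability at most $(n+1)L\delta$.

*Case II. An equivalence query $h$.* Condition also on the set $V_j$, which fixes the function $h|_{V_j}$. If the query is bad, the variables on which $h|_{V_j}$ depends are exactly those in the first half of $\sigma_j$. This has probability at most $1/\binom{2N_j}{N_j}\le2^{-N_j}\le\delta$.

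There are at most $Lp$ queries, and $L\le n/2$. So some query is bad with probability at most $L^2(n+1)p\delta\le n^3p^{-4}\le1/p$. □

## 6. Parallel complexity of monotone read-once formulas of given depth

### 6.1. Depth $d$

**Result 1.** *There are absolute constants $c_1,c_2>0$ such that for all large $n$, all $2\le d\le(\log n)/60$ and all $n^{12}\le p\le2^{n^{1/6}}$,*

$$\frac{(c_2(\log n)/d)^{d-1}}{\log(\log p/\log n)}\ \ge\ ME_{C_d}(p)\ \ge\ \frac{(c_1(\log n)/d)^{d-1}}{\log(\log p/\log n)}.$$

*The lower bound also holds for randomized learners. In particular, for fixed $d\ge2$ and fixed $K\ge12$,*

$$ME_{C_d}(n^K)=\Theta(\log^{d-1}n).$$

The upper bound is Theorem 2. For the lower bound we need a long ladder in $\Sigma_d$. With $K=\log p/\log n$ as before, put

$$\lambda=\frac{\ln n}{20},\qquad m=\frac\lambda d,\qquad\gamma=\ln(300K).$$

The bound on $d$ gives $m\ge3\ln2>2$.

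**Lemma 5.** *Under the hypotheses of Result 1, there is a $p^{-5}$-ladder of $\Sigma_d$ formulas with size at most $n/2$ and length*

$$L=\left\lfloor\lambda m^{d-2}/\gamma\right\rfloor.$$

**Proof:** We start from many closely spaced biases. Each of $d-2$ levels multiplies the gap between two neighboring biases by $m$, and the top gate turns the final gap into error $p^{-5}$.

Define the *hazard* of a formula $G$ at bias $q$ to be $-\ln\Pr_q[G=1]$ if its top gate is AND, and $-\ln\Pr_q[G=0]$ if its top gate is OR. Given two biases, call $G$ an *$(\alpha,\eta)$-separator* if its hazard is at most $\alpha$ at one of them and at least $\alpha e^\eta$ at the other. We use two operations on an $(\alpha,\eta)$-separator.

*Copying to level $y$,* where $\alpha\le1\le y$. Take $\lceil y/\alpha\rceil\le2y/\alpha$ copies on disjoint variables and merge their top gates. The depth is unchanged and the hazards add. The result is an $(\tilde\alpha,\eta)$-separator with $y\le\tilde\alpha\le2y$.

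*Switching,* where $m\le\alpha\le2m$. Put a one-input gate of the other type on top. This replaces a hazard $t$ by $\phi(t)=-\ln(1-e^{-t})$. Both $\phi(t)$ and $e^t\phi(t)=\sum_{i\ge1}e^{-(i-1)t}/i$ are decreasing. So the new hazard is at least $\phi(\alpha)$ at one bias, and at the other it is at most

$$\phi(\alpha e^\eta)\le\phi(\alpha)e^{-\alpha(e^\eta-1)}\le\phi(\alpha)e^{-m\eta}.$$

Since $e^{-2m}\le\phi(\alpha)\le1$, the result is an $(\tilde\alpha,m\eta)$-separator with $e^{-2m-m\eta}\le\tilde\alpha\le1$.

Let $\gamma_k=\gamma/m^{d-1-k}$ for $k=1,\dots,d-1$. Then $L=\lfloor\lambda/\gamma_1\rfloor$ and $\sum_k\gamma_k\le2\gamma$. Let $G_0$ be a single variable under a one-input gate, which is AND if $d$ is even and OR if $d$ is odd. Its hazard is $-\ln q$ or $-\ln(1-q)$. Let $q_0<\dots<q_L$ be the biases at which this hazard takes the values $e^{-i\gamma_1}$, $0\le i\le L$, listed in increasing order.

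Fix $j$. For the pair $q_{j-1},q_j$, the formula $G_0$ is an $(\alpha,\gamma_1)$-separator with $e^{-\lambda}\le\alpha\le1$. Copy to level $m$ and then switch, and do this $d-2$ times in all. Then copy to level $\lambda$. We obtain an $(\alpha,\gamma)$-separator $G\in\Pi_{d-1}$ with $\lambda\le\alpha\le2\lambda$. Its number of variables is the product of the $d-1$ copying factors. Using $2y\le e^y$ and $m(d-2)\le\lambda$, this is at most

$$(2m)^{d-2}\cdot2\lambda\cdot e^\lambda\prod_{k=2}^{d-1}e^{2m+\gamma_k}\le e^{5\lambda+2\gamma}.$$

Let $D=5\ln p$, so that $\lambda e^\gamma=3D$. Since $G$ is monotone with an AND on top, its smaller hazard occurs at the larger bias. Hence

$$\Pr_{q_j}[G=1]\ge e^{-2\lambda},\qquad\Pr_{q_{j-1}}[G=1]\le e^{-3D}.$$

Let $F_j\in\Sigma_d$ be the OR of $z=\lceil De^{2\lambda}\rceil$ copies of $G$ on disjoint variables. Since $2D\le e^D$ and $2\lambda\le D$, we have $z\le e^{2D}$. Therefore

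$$\Pr_{q_j}[F_j=0]\le e^{-D}=p^{-5},\qquad\Pr_{q_{j-1}}[F_j=1]\le ze^{-3D}\le p^{-5}.$$

Also $N_j\ge z\ge2D\ge\log(p^5)$. So $F_1,\dots,F_L$ is a $p^{-5}$-ladder.

Finally, $L\le\lambda m^{d-2}\le e^{2\lambda}$, so the size of the ladder is at most

$$e^{2\lambda}\cdot2De^{2\lambda}\cdot e^{5\lambda}(300K)^2\le10^6\,n^{9/20}(\log p)^3\le10^6\,n^{19/20}.$$

For large $n$ this is at most $n/2$. □

**Proof of Result 1:** An OR of $\Sigma_d$ formulas on disjoint variables is in $\Sigma_d$. So Theorem 3 applies to $C_d$ and the ladder of Lemma 5. At least one step is always needed, and therefore the number of steps is at least

$$\max(1,L)\ge\frac{\lambda m^{d-2}}{2\gamma}\ge\frac{m^{d-1}}{2\gamma}.$$

Since $m=(\ln n)/(20d)$ and $\gamma=O(\log K)$, the lower bound follows. □

### 6.2. Unbounded depth

**Result 2.** *Let $d=d(n)$. The class $C_d$ is efficiently learnable in parallel if and only if $d(n)$ is bounded.*

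**Proof:** For bounded $d$ use Theorem 2. If $d(n)$ is unbounded, then for every fixed $k$ we have $C_k\subseteq C_{d(n)}$ for infinitely many $n$. By Result 1, polynomially many processors need $\Omega(\log^{k-1}n)$ steps for these $n$. As $k$ is arbitrary, no polylogarithmic bound holds. □

**Result 3.** *Let $C$ be the class of monotone read-once formulas with fan-in two and depth at most $3\log n$. For every $p\le2^{n^{1/6}}$,*

$$ME_C(p)=\Omega(n^{1/60}).$$

**Proof:** We may assume $p\ge n^{12}$. Apply Lemma 5 with $d=\lfloor(\log n)/60\rfloor$. Since $m>2$ and $\gamma=O(\lambda)$, we get $L=\Omega(2^d)=\Omega(n^{1/60})$.

In each $F_j$, all gates on the same level have the same fan-in. Replacing every gate by a balanced binary tree therefore gives depth at most $\log N_j+d$. The OR of the $F_j$ adds $\lceil\log L\rceil$, so the total depth is at most $3\log n$. Theorem 3 now applies to $C$. □

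## 7. Conclusion and open problems

The parallel complexity of learning a shallow monotone read-once formula is governed by the number of separate thresholds that its subformulas can have. At fixed depth $d$ and with polynomially many processors there is room for $\Theta(\log^{d-1}n)$ of them. A learner can pass through them in that many steps, and neither randomness nor equivalence queries allow it to skip ahead.

Our algorithm uses randomness only to choose the lists of Claim 1. Constructing suitable lists in NC would give a uniform deterministic PRAM algorithm. This is close to the problem of explicit polynomial size hitting sets for read-once formulas of constant depth.

For growing $d$ the two bounds of Result 1 differ by a factor $2^{O(d)}$, and we have not determined the trade-off between depth and parallel steps beyond logarithmic depth. We have also made no attempt to minimize the exponent in $p\ge n^{12}$. It would be interesting to know whether a nearly linear number of processors can learn $C_d$ in polylogarithmic time for every fixed $d$.
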